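# Optimal linear arrangements in time (2 − ε)ⁿ: cutwidth of sparse graphs and total length of pseudorandom graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical exact method for Minimum Linear Arrangement, and for its bottleneck version Cutwidth, is a dynamic program with $2^n$ states. We lower the base of the exponential in two settings. Cutwidth can be solved in time $O((2-\varepsilon)^n)$ on all simple unweighted graphs with $O(n^{5/3})$ edges. Minimum Linear Arrangement can be solved within such a bound under a spectral pseudorandomness condition, which holds for almost all graphs. In each case $\varepsilon>0$ depends only on the constant in the hypothesis. Both algorithms are deterministic and rest on dominance rules that discard all but an exponentially small fraction of the states.

**Keywords** Linear arrangement problem · Cutwidth · Exact exponential algorithms · Dominance rules

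**Mathematics Subject Classification** 90C27 · 90C39 · 68Q25

## 1 Introduction

An *arrangement* of a graph $G=(V,E)$ with $n$ vertices is a bijection $\psi:V\to\{1,\dots,n\}$. Its *prefixes* are the sets $S_i:=\{v:\psi(v)\le i\}$. Let $\delta(S)$ be the set of edges with exactly one endpoint in $S$. *Minimum Linear Arrangement* (MinLA) asks to minimize
$$\sum_{\{u,v\}\in E}|\psi(u)-\psi(v)|=\sum_i|\delta(S_i)|,$$
and *Cutwidth*, or Minimum Cut Linear Arrangement, asks to minimize $\max_i|\delta(S_i)|$.

Dynamic programming over the $2^n$ possible prefixes solves both problems [4]. Caprara, Oswald, Reinelt, Schwarz and Traversi [5] observed that this was apparently the best exact method for MinLA even on sparse graphs, and they outperformed it in practice by branch-and-cut on betweenness variables. The worst-case counterpart of their goal is to lower the base 2. For Cutwidth in particular this is a long-standing open problem; see [3] and the references therein.

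In this paper we lower the base for two large classes of instances. The notation $O^*$ hides factors polynomial in the input size.

**Theorem 1** *There is an absolute constant $\varepsilon>0$ such that Cutwidth on simple unweighted graphs of average degree $d>0$ can be solved deterministically in time*
$$O^*\big(2^{\,n-\varepsilon\min\{n,\,(n/d)^3\}}\big).$$
*In particular, for every $K$ there is $\varepsilon_K>0$ such that it can be solved in time $O((2-\varepsilon_K)^n)$ on all such graphs with at most $Kn^{5/3}$ edges.*

For MinLA we allow integer edge weights, with weight 0 on non-edges. The *centered weight matrix* $\bar A$ is obtained by subtracting the average weight of a pair from each off-diagonal entry of the weight matrix. Its diagonal is zero.

**Theorem 2** *For every $\alpha>0$ there is $\varepsilon_\alpha>0$ such that MinLA can be solved deterministically in time $O^*((2-\varepsilon_\alpha)^n)$ on all instances with*
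$$\|\bar A\|_F^2\ge\alpha n\|\bar A\|^2, \tag{1}$$
*where $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and spectral norms.*

Condition (1) holds for $d$-regular graphs with $1\le d\le n/2$ whose nontrivial eigenvalues are $O(\sqrt d)$ in absolute value. By the spectral bound in [12], it also holds with high probability, for an absolute $\alpha$, in the random graph $G(n,p)$ with $(\ln n)/n\le p\le1/2$.

Neither theorem covers all graphs, and we do not obtain the analogue of Theorem 1 for MinLA.

Section 2 reviews earlier algorithms and reformulates Cutwidth. Section 3 studies which states can occur in an optimal arrangement, and Sect. 4 assembles the algorithms.

We end the introduction with notation. We let $m:=|E|$ and let $A$ be the adjacency matrix of $G$. The subgraph induced by $W\subseteq V$ is $G[W]$. The *sign vector* $s$ of a set $S$ is $+1$ on $S$ and $-1$ elsewhere, so that
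$$|\delta(S)|=m/2-s^TAs/4. \tag{2}$$
Moving a vertex $v$ to the other side changes $|\delta(S)|$ by $s_v(As)_v$. We write $S+v$ and $S-v$ for adding and removing a vertex.

## 2 Dynamic programming formulations

We first discuss the known formulations and then introduce the one that we use for Cutwidth.

### 2.1 Previous formulations

A *chain* is a sequence of sets, each obtained from the previous one by adding a vertex. Arrangements correspond to chains from $\emptyset$ to $V$. So MinLA is a shortest path problem, and Cutwidth a bottleneck path problem, on $2^n$ states [4]. Bentert et al. [3] obtain smaller bases at the price of a constant-factor approximation.

The result closest to Theorem 1 is due to Cygan et al. [7]: *Cutwidth can be solved in time $O^*(2^k)$ on graphs with a vertex cover of size $k$.* By Turán's bound this gives time $O^*(2^{n-n/(d+1)})$, whose base stays below 2 only for bounded $d$. Theorem 1 cubes the saving in the exponent, up to a constant factor. Its proof uses [7] for one case.

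The refutation of the Exponential Time Hypothesis [13] recently led Tan [17] to subexponential algorithms for Bandwidth, Pathwidth and Interval Completion. That framework orders $N$ elements in time $2^{N/(\log N)^{1/2-o(1)}}$. One may expect it to beat our bounds when $m=O(n)$. However, our two objectives count edges, and giving each edge its own element gains nothing once $m\ge n\log n$. Our results reach polynomial degrees and do not use these methods.

### 2.2 Peak states

Let $V=\{1,\dots,n\}$, and break ties by setting
$$c(S):=|\delta(S)|+\sum_{v\in S}2^{-v}.$$
The function $c$ is submodular and injective, and $\lfloor c(S)\rfloor=|\delta(S)|$. The *canonical chain* $S_0,\dots,S_n$ is the chain from $\emptyset$ to $V$ whose list of $c$-values, sorted in decreasing order, is lexicographically smallest. It is optimal for Cutwidth.

Call $S$ *avoidable* if, for some $W\subseteq V$, there is a chain from $S\setminus W$ to $S\cup W$ all of whose sets have value less than $c(S)$. Such a detour need not meet a given chain through $S$, but it can be spliced in by uncrossing. Similar arguments are used for linked orderings [8] and for commitment rules in pathwidth algorithms [10].

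**Proposition 1** *No set of the canonical chain is avoidable.*

*Proof* Suppose that $S=S_h$ is avoided by the chain $T_0,\dots,T_r$ from $S\setminus W$ to $S\cup W$. Let $L$ minimize $c$ among the sets between $S\setminus W$ and $S$, and let $R$ minimize $c$ among the sets between $S$ and $S\cup W$. Then $c(L),c(R)<c(S)$. After deleting repetitions, the sets
$$S_i\cap L\ \ (i\le h),\qquad (T_j\cup L)\cap R\ \ (0\le j\le r),\qquad S_i\cup R\ \ (i\ge h)$$
form a chain from $\emptyset$ to $V$.

For $i\le h$, the set $S_i\cup L$ was a candidate for $L$. Hence
$$c(S_i\cap L)\le c(S_i)+c(L)-c(S_i\cup L)\le c(S_i).$$
Likewise $c(S_i\cup R)\le c(S_i)$ for $i\ge h$. Since $T_j\cap L$ was a candidate for $L$ and $T_j\cup R$ was a candidate for $R$, we also have
$$c((T_j\cup L)\cap R)\le c(T_j\cup L)\le c(T_j)<c(S).$$
So for every $\theta\ge c(S)$ the number of sets of value at least $\theta$ has not increased, and for $\theta=c(S)$ it has decreased. This contradicts the choice of the canonical chain. □

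A *peak* is a set $S_i$ of the canonical chain with $c(S_{i-1})<c(S_i)>c(S_{i+1})$. A set is *up-closed* if no addition of a vertex decreases $c$, and *down-closed* if no removal does.

**Proposition 2** *If $c(S_{i-1})<c(S_i)$, then $S_{i-1}$ is up-closed. If $c(S_i)>c(S_{i+1})$, then $S_{i+1}$ is down-closed. The sign vector of a peak satisfies*
$$s_v(As)_v\ge-2,\qquad v\in V. \tag{3}$$

*Proof* In the first case, suppose $c(S_{i-1}+v)<c(S_{i-1})$. Then $v\notin S_i$, and $c(S_i+v)<c(S_i)$ by submodularity. So the chain $S_{i-1},\,S_{i-1}+v,\,S_i+v$ avoids $S_i$, contrary to Proposition 1. The second case is symmetric.

Now let $S_i$ be a peak. The integer $s_v(As)_v$ is nonnegative at $S_{i-1}$ if $v\notin S_i$, and at $S_{i+1}$ if $v\in S_i$. Moving one other vertex changes it by at most 2. □

Let $S^+$ be obtained from $S$ by adding, as long as possible, a vertex that decreases $c$. By submodularity this process never leaves an up-closed superset of $S$, so the result does not depend on the choices made. Define $S^-$ symmetrically by removals.

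**Proposition 3** *Given a list $\mathcal P$ of sets that contains $V$ and all peaks, Cutwidth can be solved in time $O^*(|\mathcal P|)$.*

*Proof* For each $S\in\mathcal P$ create an arc from $S^-$ to $S^+$ of cost $|\delta(S)|$. It represents a chain whose largest cut is $|\delta(S)|$. So every path from $\emptyset$ to $V$ gives an arrangement whose width is the largest arc cost.

Conversely, the canonical chain splits into maximal ascending runs, each ending at a peak or at $V$, and each followed by a maximal, possibly empty, descending run. If the top of such a pair of runs is $S$, then by Proposition 2 the pair starts at $S^-$ and ends at $S^+$. Hence a bottleneck path computation finds an optimal arrangement. □

### 2.3 Constraints on the peak states

The constraints (3) alone leave too many states, even in sparse graphs. In a disjoint union of large even cliques, they hold for every set that halves each clique. Such a set is avoidable, however, because one can move the cliques one at a time.

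The next section turns this example into a dichotomy. If many of the values $|(As)_v|$ are large, then (3) lets us predict many signs from a sample of the others. If almost all of them are small, we look for a fractional vector near the origin with the same property. If there is one, the state is avoidable. If there is none, a separating hyperplane again predicts signs.

## 3 The states of an optimal arrangement

Sections 3.1–3.4 concern Cutwidth, and Sect. 3.5 concerns MinLA. Both use the fact that the signs of two centered jointly Gaussian variables with correlation $r$ have covariance $(2/\pi)\arcsin r$, as in [9].

### 3.1 Detours

Sparse regular graphs have bisections that beat the average by $\Omega(n\sqrt d)$ edges [1, 15]. We need a version of this fact that produces an entire chain and tolerates fixed vertices outside. The random vector in the proof is modeled on [6].

**Proposition 4** *There is an absolute constant $C_0$ with the following property. Let $S$ have sign vector $s$, let $W\subseteq V$, and let $y\in[-1,1]^V$ agree with $s$ outside $W$. Put $W_0:=\{v\in W:|y_v|\le1/2\}$. Suppose that for some $t,D\ge1$:*

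*(i) $G[W]$ has maximum degree at most $D$ and at most $48tD$ edges;*

*(ii) $G[W_0]$ has at least $tD/4$ edges;*

*(iii) $\sum_{v\in W}\big(|(As)_v|+|(Ay)_v|\big)\le t\sqrt D/1000$;*

*(iv) $t\ge C_0D^{3/2}$.*

*Then $S$ is avoidable.*

*Proof* Let $Q(\sigma):=(\sigma-y)^TA(\sigma-y)$. For a sign vector $\sigma$ that agrees with $s$ outside $W$, condition (iii) gives
$$\sigma^TA\sigma-s^TAs=Q(\sigma)+2(\sigma-y)^TAy-(s-y)^T(As+Ay)\ge Q(\sigma)-\frac{6t\sqrt D}{1000}.$$
A smaller cut has a smaller value of $c$. By (2), it therefore suffices to find a chain from $S\setminus W$ to $S\cup W$ on which $Q\ge t\sqrt D/100$.

*A direction of improvement.* For $v\in W_0$ let
$$p_v:=\sqrt D\,e_v+\sum_{u\in W_0:\,\{u,v\}\in E}e_u ,$$
where the $e_u$ are unit coordinate vectors. Then $D\le\|p_v\|^2\le2D$. The cosine $r_{uv}$ of the angle between $p_u$ and $p_v$ is nonnegative, and it is at least $1/\sqrt D$ if $\{u,v\}\in E$. Moreover, $\sum_u r_{uv}\le(\sqrt D+D)^2/D\le4D$.

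Let $g$ be a standard Gaussian vector. Put $z_v:=\frac12\operatorname{sign}(p_v^Tg)$ on $W_0$ and $z_v:=0$ elsewhere. Then $r_{uv}/(2\pi)\le\mathbb E\,z_uz_v\le r_{uv}/4$ for $u,v\in W_0$. By (ii),
$$\mathbb E\,z^TAz\ge t\sqrt D/13 .$$
The covariance matrix of $z$ is nonnegative with row sums at most $D$, so its norm is at most $D$.

Define $w^+:=1-y$ and $w^-:=1+y$ on $W$, and let both vanish elsewhere. Each $w\in\{w^+,w^-\}$ has entries in $[0,2]$ and is at least $1/2$ on $W_0$. Hence $w^TAw\ge tD/8$, and $0\le(Aw)_v\le2D$ on $W$. It follows that
$$\mathbb E\,(z^TAw)^2\le D\sum_{v\in W_0}(Aw)_v^2\le2D^2\sum_{v\in W_0}(Aw)_v\le4D^2\,w^TAw .$$
By (iv), $t\sqrt D/13-16D^2\ge t\sqrt D/16$ when $C_0$ is large. So we can fix an outcome $z$ with
$$z^TAz-2\sum_{w\in\{w^+,w^-\}}\frac{(z^TAw)^2}{w^TAw}\ge\frac{t\sqrt D}{16}.$$

*A fractional path.* For $\tau\in[-1,1]$ let $q_v(\tau):=(1-|\tau|)(y_v+z_v)+\tau$ on $W$, and $q_v(\tau):=s_v$ elsewhere. Each coordinate in $W$ is nondecreasing from $-1$ to $1$, with slope at most 2. We have $q(\tau)-y=(1-|\tau|)z+\tau w$, where $w=w^+$ for $\tau\ge0$ and $w=w^-$ otherwise. Bounding the cross term by the arithmetic-geometric mean inequality gives
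$$Q(q(\tau))\ge(1-|\tau|)^2\Big(z^TAz-\frac{2(z^TAw)^2}{w^TAw}\Big)+\frac{\tau^2}{2}w^TAw\ge\frac{t\sqrt D}{32}.$$

*Rounding.* Choose independent uniform $\xi_v\in(-1,1)$. Let $\sigma_v(\tau)$ be $+1$ if $\xi_v<q_v(\tau)$ and $-1$ otherwise. The corresponding sets increase from $S\setminus W$ to $S\cup W$. Since $A$ has zero diagonal, $\mathbb E\,Q(\sigma(\tau))=Q(q(\tau))$.

Let $d_v$ be the degree of $v$ in $G[W]$. By (i), $\sum d_v\le96tD$ and $\sum d_v^2\le96tD^2$. Changing the sign of $v\in W$ changes $Q$ by at most $8d_v$. By the Efron–Stein inequality, $Q(\sigma(\tau))$ has variance $O(tD^2)$.

Divide $[-1,1]$ into $O(\sqrt D)$ intervals of length at most $1/(2\cdot10^5\sqrt D)$. For an interval $I$, let $Y_I$ be the sum of $8d_v$ over the vertices that change sign in $I$. They do so independently, each with probability at most the length of $I$. Thus $Y_I$ has mean at most $t\sqrt D/200$ and variance $O(tD^2)$.

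Consider the variables $Y_I$ and the values of $Q(\sigma(\tau))$ at the endpoints of the intervals. By Chebyshev's inequality, the probability that one of them deviates from its mean by more than $t\sqrt D/200$ is $O(\sqrt D\cdot D/t)$. By (iv) this is less than 1 when $C_0$ is large. Fix an outcome with no such deviation, and within each interval add the vertices one at a time. Every set of the resulting chain has
$$Q\ge t\sqrt D\,(1/32-3/200)>t\sqrt D/100. \qquad\square$$

### 3.2 Degree classes

Until the end of Sect. 3.4 we fix a set $U\subseteq V$ of size $N$ such that $G[U]$ has maximum degree at most $\kappa N^{2/3}$. Here $\kappa>0$ is an absolute constant with $2C_0(2\kappa)^{3/2}\le1/12$. Nothing is assumed about the other edges.

The degrees in $G[U]$ may lie on many scales, and one scale alone may give only a sublinear saving. We order $U$ so that the savings from different scales add up.

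Give every vertex *load* 0 and remove the vertices one at a time. Let $\Delta$ be the maximum degree of the subgraph induced by the remaining vertices of $U$.

- If some remaining vertex has load at least 2, remove it.
- Otherwise remove a vertex of degree $\Delta$, call it *active*, and add $1/\Delta$ to the load of each of its remaining neighbors.

In both cases set $\Delta_v:=\Delta$ for the removed vertex $v$. Its *forward neighbors* are its neighbors in $U$ that are removed later.

**Observation 1** *The values $\Delta_v$ are nonincreasing in the order of removal. A vertex $v$ has at most $\Delta_v$ forward neighbors, and exactly $\Delta_v$ if it is active. Every load is at most 3, and at least $2N/3$ vertices are active.*

*Proof* Loads increase only when all remaining loads are below 2, and then by at most 1. The total load is at most the number of active vertices, and each other vertex has load at least 2. The remaining claims are immediate. □

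Let $\beta:=10^{-5}$, and let $D_0$ be a fixed power of two with $\beta\sqrt{D_0}\ge6$. Let $D_v$ be the least power of two that is at least $\max\{\Delta_v,D_0\}$. For a power of two $D$, define
$$U_{\le D}:=\{v\in U:D_v\le D\},\qquad T_D:=\{v\text{ active}:D_v=D\},\qquad t_D:=|T_D|.$$
The set $U_{\le D}$ is a final segment of the order and induces a subgraph of maximum degree at most $D$. Until the end of Sect. 3.4 we assume
$$|U_{\le D_0}|<N/12; \tag{4}$$
the opposite case is treated in Sect. 4.1. Call $D>D_0$ *useful* if
$$\sum_{v\in U_{\le D}}\sqrt{D_v}\le48\,t_D\sqrt D\qquad\text{and}\qquad t_D\ge C_0D^{3/2}. \tag{5}$$

**Observation 2** *The sum of $t_D$ over the useful $D$ is at least $N/3$.*

*Proof* The values of $D$ that violate the first condition account for at most
$$\frac1{48}\sum_{v\in U}\sum_{D\ge D_v}\sqrt{D_v/D}\le N/12$$
active vertices. A nonempty $T_D$ with $D>D_0$ has $D\le2\kappa N^{2/3}$. So those that violate the second condition account for at most $2C_0(2\kappa)^{3/2}N\le N/12$. Finally, $t_{D_0}<N/12$ by (4). Now apply Observation 1. □

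### 3.3 Predictable sign vectors

A *predictor* consists of an order on $V$ and, for each $v\in U$, a rational number $a_v\in[-1,1]$ computed in polynomial time from the signs of the vertices that precede $v$. The *score* of a sign vector $s$ is $\sum_{v\in U}a_vs_v$.

**Observation 3** *For $0<\theta\le1$, the sign vectors of score at least $\theta N$ can be listed in time $O^*(2^ne^{-\theta^2N/8})$.*

*Proof* Let $r:=\lfloor\theta N/2\rfloor$. Enumerate the signs of the first $n-r$ vertices, keep the assignments of partial score at least $\theta N/2$, and test all their extensions. For uniformly random signs, the partial scores form a martingale with at most $N$ nonzero increments, each bounded by 1. By Azuma's inequality, the fraction kept is at most $e^{-\theta^2N/8}$. The first step takes time $O^*(2^{n-r})$, which is within the bound. □

### 3.4 Enumeration of the peaks

Call $v\in U$ *firm* for $s$ if $|(As)_v|>\beta\sqrt{D_v}$. Fix an absolute constant $\varphi\in(0,1/100]$ with $\varphi\ln(e/\varphi)\le1/(16\cdot128^2)$.

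The first case combines the coding idea of Paturi, Pudlák and Zane [14] with the estimation of neighborhoods by sampling, as in [2].

**Proposition 5** *A list containing all peaks with at least $\varphi N$ firm vertices can be computed in time $O^*(2^{n-\Omega(N)})$.*

*Proof* Fix a constant $\gamma\le\varphi\beta^2/72$ that is a power of $1/2$. Let $X\subseteq U$ contain each vertex with probability $\gamma$, three-wise independently. Quadratic polynomials over a field of characteristic 2 give such a distribution with a sample space of polynomial size.

Order $V\setminus X$ first and then $X$ in the order of removal. For $v\in X$, estimate $(As)_v$ by
$$f_v:=\sum_{\substack{u\text{ a neighbor of }v\\ \text{that is not forward}}}s_u+\frac1{1-\gamma}\sum_{\substack{u\notin X\text{ a forward}\\ \text{neighbor of }v}}s_u .$$
This uses only signs that precede $v$. Put $a_v:=\operatorname{sign}f_v$ if $v\in X$ and $|f_v|>\frac23\beta\sqrt{D_v}$, and $a_v:=0$ otherwise.

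Fix a peak $s$ as in the statement. Conditioned on $v\in X$, the error $f_v-(As)_v$ has mean 0 and variance at most $2\gamma D_v$. So its absolute value exceeds $\frac13\beta\sqrt{D_v}$ with probability at most $18\gamma/\beta^2$.

Suppose that $v\in X$ and the error is within this bound. If $v$ is firm, then $a_v\ne0$. If $a_v\ne0$, then $(As)_v$ has sign $a_v$ and absolute value greater than $\frac13\beta\sqrt{D_v}\ge2$, so $a_v=s_v$ by (3). The expected score is therefore at least
$$\gamma\,(\varphi N-36\gamma N/\beta^2)\ge\gamma\varphi N/2 .$$
Some $X$ in the sample space attains this score. Apply Observation 3 with $\theta=\gamma\varphi/2$ to every $X$. □

**Proposition 6** *A list containing all peaks with fewer than $\varphi N$ firm vertices can be computed in time $O^*(2^{n-\Omega(N)})$.*

*Proof* We define a predictor for each $F\subseteq U$ with $|F|<\varphi N$. Order $(V\setminus U)\cup F$ first and then $U\setminus F$ in the order of removal.

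For each useful $D$, let $W_D:=U_{\le D}\setminus F$. For $u\in T_D$, give weight $1/\Delta_u$ to every edge from $u$ to a forward neighbor. These weights sum to $t_D$, and each is at most $2/D$. Let $\omega^D_v$ be the total weight of these edges incident with $v$. By the load bound in Observation 1,
$$\sum_D\omega^D_v\le4. \tag{6}$$

Let $y^D$ be an optimal solution of the convex quadratic program
$$
\begin{aligned}
\min\ &\sum_{v\in W_D}\omega_v^D\,y_v^2,\\
&|(Ay)_v|\le\lfloor\beta\sqrt{D_v}\rfloor,\quad -1\le y_v\le1,&& v\in W_D,\\
&y_v=s_v,&& v\notin W_D,
\end{aligned} \tag{7}
$$
computed exactly by a fixed polynomial-time algorithm [11]. If (7) is infeasible, put $y^D:=0$. Define
$$a_v:=\frac14\sum_{D\text{ useful}:\ v\in W_D}\omega_v^D\,y_v^D .$$
Program (7) depends only on the signs outside $W_D$, and these precede every vertex of $W_D$. Together with (6), this shows that we have defined a predictor.

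Now let $s$ be a peak whose set of firm vertices is $F$. Then $s$ is feasible for (7). The first-order optimality condition gives
$$\sum_{v\in W_D}\omega_v^Dy_v^Ds_v\ge\sum_{v\in W_D}\omega_v^D(y_v^D)^2. \tag{8}$$

We claim that for every useful $D$,
$$\sum_{v\in F}\omega_v^D+4\sum_{v\in W_D}\omega_v^D(y_v^D)^2>t_D/2. \tag{9}$$
Suppose not, and consider Proposition 4 with $W=W_D$, $y=y^D$ and $t=t_D$. All weighted edges lie within $U_{\le D}$. Those with an endpoint outside $W_0$ have total weight at most the left-hand side of (9). So the edges of $G[W_0]$ carry weight at least $t/2$, and there are at least $tD/4$ of them. This is (ii).

By (5), the number of edges of $G[W]$ is at most $\sum_{v\in W}D_v\le48tD$, which gives (i). The sum in (iii) is at most $2\beta\cdot48t\sqrt D<t\sqrt D/1000$, and (iv) is part of (5). Thus the peak is avoidable, contrary to Proposition 1. This proves (9).

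Sum (9) over the useful $D$, and use (6), (8) and Observation 2. We obtain
$$16\sum_{v\in U}a_vs_v\ge N/6-4\varphi N\ge N/8 .$$
So it suffices to apply Observation 3 with $\theta=1/128$ to every $F$. The number of sets $F$ is at most $(e/\varphi)^{\varphi N}\le e^{\theta^2N/16}$, and the total time is $O^*(2^ne^{-\theta^2N/16})$. □

### 3.5 MinLA and the maximum cut problem

The splicing in Proposition 1 can increase the sum of the cuts, so MinLA needs a different exchange argument. We use the betweenness variables of [5]: $x_{ikj}=1$ if $k$ lies between $i$ and $j$, and $x_{ikj}=0$ otherwise. Adding a constant to the weights of all pairs changes the cost of every arrangement by the same amount. Hence the objective is, up to a constant,
$$\sum_{i<j}\bar A_{ij}\sum_{k\ne i,j}x_{ikj}.$$

It is shown in [5] that the betweenness polytope projects onto cut polytopes. We use a link in the other direction: every arrangement belongs to a family, indexed by sign vectors, on which MinLA is a maximum cut problem with signed weights.

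Fix an optimal arrangement, and renumber the vertices from the center outwards. Thus $1,2,3,4,\dots$ occupy the positions $h+1,h,h+2,h-1,\dots$, where $h:=\lfloor n/2\rfloor$. The prefix of size $h$ has sign vector $s^*_k=(-1)^k$. Define symmetric matrices $R$ and $B$ with zero diagonal by
$$R_{kj}:=\sum_{i<k}\bar A_{ij},\qquad B_{kj}:=(k-1)\bar A_{kj}-R_{kj},\qquad k<j.$$

**Proposition 7** *The vector $s^*$ maximizes $\sum_{k<j}B_{kj}s_ks_j$ over $\{-1,1\}^n$.*

*Proof* Given $s$, insert the vertices $1,\dots,n$ in turn, placing $k$ at the left end if $s_k=1$ and at the right end otherwise. For $i<j$ the resulting arrangement has
$$x_{ikj}=\begin{cases}(1-s_is_j)/2,&k<i,\\ (1+s_ks_j)/2,&i<k<j,\\ 0,&k>j.\end{cases}$$
So its cost is a constant minus $\frac12\sum_{k<j}B_{kj}s_ks_j$. The vector $s^*$ gives the optimal arrangement. □

The matrix $B$ depends on the unknown arrangement. The next statement removes this dependence.

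**Proposition 8** *If (1) holds and $n$ is sufficiently large in terms of $\alpha$, then the prefix of size $\lfloor n/2\rfloor$ of every optimal arrangement satisfies*
$$s^{*T}\bar As^*\ge\alpha^3n\|\bar A\|/200 .$$*Proof* Let $\lambda:=\|\bar A\|$, which we may assume to be positive. Let $M$ be the maximum in Proposition 7, and put
$$r_k:=\sum_{j>k}B_{kj}s_k^*s_j^*,\qquad P_\ell:=\sum_{k\le\ell}r_k .$$
Replacing the first $\ell$ signs of $s^*$ by independent uniform signs gives expected value $M-P_\ell$. Hence $P_\ell\ge0$. Since $r_1=0$ and $P_n=M$, summation by parts yields
$$\sum_{k\ge2}\frac{r_k}{k-1}=\sum_{\ell=2}^{n-1}P_\ell\Big(\frac1{\ell-1}-\frac1\ell\Big)+\frac M{n-1}\ge\frac Mn .$$
The left-hand side equals
$$\sum_{2\le k<j}\bar A_{kj}s_k^*s_j^*-\sum_{i<j}\bar A_{ij}s_j^*\sum_{i<k<j}\frac{(-1)^k}{k-1}.$$
The alternating sum is at most $1/i$ in absolute value, and each row of $\bar A$ has $\ell_1$-norm at most $\lambda\sqrt n$. Therefore
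$$\tfrac12s^{*T}\bar As^*\ge M/n-\lambda\sqrt n\,(2+\ln n). \tag{10}$$

It remains to bound $M$ from below. For fixed $k$, the numbers $R_{kj}$ with $j>k$ are entries of $\bar A$ applied to the incidence vector of $\{1,\dots,k-1\}$. So
$$\|R\|_F^2\le2\sum_k(k-1)\lambda^2\le n^2\lambda^2 .$$
The matrix $B+R$ has entries $(\min\{k,j\}-1)\bar A_{kj}$. It is a sum of $n-1$ principal submatrices of $\bar A$, padded with zeros. Hence $\|B\|\le2n\lambda$.

The first $\lfloor\alpha n/4\rfloor$ rows and columns contribute at most $\alpha n\lambda^2/2$ to $\|\bar A\|_F^2$. For large $n$, all other entries are multiplied by at least $\alpha n/5$ in $B+R$. By (1), $\|B+R\|_F^2\ge\alpha^3n^3\lambda^2/50$, and so $\|B\|_F^2\ge\alpha^3n^3\lambda^2/60$ for large $n$.

Finally, $I+B/\|B\|$ is positive semidefinite with unit diagonal. Take the signs of a Gaussian vector with this covariance matrix. Since $a\arcsin a\ge a^2$ on $[-1,1]$, we get
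$$M\ge\frac{\|B\|_F^2}{\pi\|B\|}\ge\frac{\alpha^3n^2\lambda}{120\pi}.$$
As $60\pi<200$, the claim follows from (10). □

## 4 The overall method and running times

### 4.1 Cutwidth

We prove a statement that is stronger than Theorem 1, since it needs only one sparse induced subgraph.

**Proposition 9** *There are absolute constants $\kappa,\varepsilon_0>0$ with the following property. Given a simple unweighted graph $G$ and a set $U$ such that $G[U]$ has maximum degree at most $\kappa|U|^{2/3}$, Cutwidth can be solved in time $O^*(2^{n-\varepsilon_0|U|})$.*

*Proof* Compute the order of Sect. 3.2. If (4) fails, a greedy algorithm finds an independent set of size at least $N/(12(D_0+1))$ in $U_{\le D_0}$. Its complement is a vertex cover, and we apply the algorithm of [7]. If (4) holds, we apply Proposition 3 to $V$ together with the lists from Propositions 5 and 6. □

*Proof of Theorem 1* Let $r:=\lfloor\min\{n,\kappa^3n^3/(32d^3)\}\rfloor$. If $r<2$, the classical dynamic program meets the bound.

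Otherwise, repeatedly delete a vertex of maximum degree until $r$ vertices remain. This never increases the edge density, so the remaining graph has average degree at most $dr/n$. Let $U$ consist of its vertices of degree at most $2dr/n$. Then $|U|\ge r/2$, and the choice of $r$ gives $2dr/n\le\kappa(r/2)^{2/3}$. Apply Proposition 9.

If $m\le Kn^{5/3}$, then $(n/d)^3\ge n/(8K^3)$, which gives the second assertion. □

### 4.2 Minimum Linear Arrangement

*Proof of Theorem 2* If $\bar A=0$, every arrangement is optimal. So assume that $\bar A\ne0$ and that $n$ is large. Let $\eta:=(\alpha^3/1600)^2$, and call a set *central* if its size differs from $\lfloor n/2\rfloor$ by at most $\eta n$.

Run the classical dynamic program forward from $\emptyset$, generating only successors of retained states. Discard a central state unless its sign vector satisfies
$$s^T\bar As\ge b:=\alpha^3\sqrt n\,\|\bar A\|_F/400. \tag{11}$$
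We may take $\alpha$ rational, and then (11) can be tested exactly.

A central prefix of an optimal arrangement has $\|s-s^*\|\le2\sqrt{\eta n}$. Hence
$$|s^T\bar As-s^{*T}\bar As^*|\le\|\bar A\|\,\|s-s^*\|\,\|s+s^*\|\le\alpha^3n\|\bar A\|/400 .$$
By Proposition 8 and $\|\bar A\|_F\le\sqrt n\|\bar A\|$, this prefix satisfies (11). So the algorithm is correct.

By Hoeffding's inequality, the fraction of sets that are not central is $e^{-\Omega(\eta^2n)}$. For a uniformly random sign vector and a matrix with zero diagonal, the Hanson–Wright inequality [16] states that
$$\Pr[s^T\bar As\ge b]\le2\exp\big(-c_0\min\{b^2/\|\bar A\|_F^2,\ b/\|\bar A\|\}\big),$$
where $c_0>0$ is absolute. By (1), this is $e^{-\Omega(\alpha^6n)}$. Thus an exponentially small fraction of the states is retained, and each takes polynomial time. □

### 4.3 Concluding remarks

The subset dynamic program is not the best possible algorithm for Cutwidth on graphs with $O(n^{5/3})$ edges, nor for MinLA on pseudorandom graphs. The constants that we obtain are very small and both algorithms use exponential space, so the results concern worst-case complexity and not practical performance.

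The exponent $5/3$ comes only from condition (iv) of Proposition 4. It corresponds to degree $n^{2/3}$, beyond which a bisection beating the average by $\Omega(n\sqrt d)$ need not exist [15]. Denser graphs therefore appear to need a different kind of detour.

For MinLA, the best side for a vertex depends on the positions of its neighbors as well as on their sides, and we have no analogue of the constraints (3). Whether MinLA admits the bound of Theorem 1 remains open.

## References

1. Alon, N.: On the edge-expansion of graphs. Comb. Probab. Comput. **6**, 145–152 (1997)
2. Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. J. Comput. Syst. Sci. **58**, 193–210 (1999)
3. Bentert, M., Fomin, F.V., Inamdar, T., Saurabh, S.: Exponential-time approximation (schemes) for vertex-ordering problems. arXiv:2502.10909 (2025)
4. Bodlaender, H.L., Fomin, F.V., Koster, A.M.C.A., Kratsch, D., Thilikos, D.M.: A note on exact algorithms for vertex ordering problems on graphs. Theory Comput. Syst. **50**, 420–432 (2012)
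5. Caprara, A., Oswald, M., Reinelt, G., Schwarz, R., Traversi, E.: Optimal linear arrangements using betweenness variables. Math. Prog. Comp. **3**, 261–280 (2011)
6. Carlson, C., Kolla, A., Li, R., Mani, N., Sudakov, B., Trevisan, L.: Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. SIAM J. Discrete Math. **35**, 1557–1568 (2021)
7. Cygan, M., Lokshtanov, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: On cutwidth parameterized by vertex cover. Algorithmica **68**, 940–953 (2014)
8. Giannopoulou, A.C., Pilipczuk, M., Raymond, J.-F., Thilikos, D.M., Wrochna, M.: Cutwidth: obstructions and algorithmic aspects. Algorithmica **81**, 557–588 (2019)
9. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**, 1115–1145 (1995)
10. Kitsunai, K., Kobayashi, Y., Komuro, K., Tamaki, H., Tano, T.: Computing directed pathwidth in $O(1.89^n)$ time. Algorithmica **75**, 138–157 (2016)
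11. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**, 223–228 (1980)
12. Lei, J., Rinaldo, A.: Consistency of spectral clustering in stochastic block models. Ann. Stat. **43**, 215–237 (2015)
13. OpenAI: The Exponential Time Hypothesis is false. Preprint, github.com/openai/math (2026)
14. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. Chic. J. Theor. Comput. Sci. (1999)
15. Räty, E., Sudakov, B., Tomon, I.: Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070 (2023)
16. Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. **18**, no. 82 (2013)
17. Tan, J.: Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266 (2027)
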